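\documentclass[11pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\title{Horvitz--Thompson estimators under a measurement budget: exact asymptotic efficiency bounds for the interactive collection of curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensors can be asked for whole curves, single readings or compressed summaries, and each request can depend on all the answers received so far. We determine how accurately the mean curve of $N$ independent and identically distributed units can be estimated in this way with a budget proportional to $N$. Costs are assumed to be monotone and subadditive, with finitely many sets of requests below any given cost. Under second moment conditions we prove that, in the local asymptotic minimax sense, no protocol and no estimator improves on the Horvitz--Thompson strategies, which interrogate the units independently and average design-unbiased estimates of their curves. Suppose further that the curves have bounded fourth moments, are H\"older in mean square with exponent above $1/2$, and can be read on dyadic grids at a cost that grows slowly enough. The bound is then attained, with its exact constant and without knowledge of the law of the curves, both for the integrated squared error and for the width of global confidence bands. Neyman allocation is a special case. Adaptive requests bring no gain when curves and answers are jointly Gaussian, whereas for switching curves they turn an infinite variance into a finite one.
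\end{abstract}

\noindent\textbf{keywords.} Adaptive design; Global confidence band; Local asymptotic minimax; Optimal allocation; Signal compression; Survey sampling.

\section{Introduction}

When each unit of a large population records a curve, the expensive step is moving the data. An operator who wants the mean curve may collect complete curves from a few units, or a short summary from all of them. Cardot \& Josserand (2011) developed the first option for electricity meters. They proved a functional central limit theorem for the Horvitz--Thompson estimator, proposed global confidence bands, and found the allocation among strata that minimizes the mean variance. Their case for sampling rather than compressing was empirical. Later work treated noisy curves (Cardot, Degras \& Josserand, 2013) and high entropy designs (Cardot, Goga \& Lardin, 2014), still collecting the whole record of each selected unit.

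A meter that answers on request allows much more than these two options. One may read it at a few instants, refine where its curve seems to move, ask for a wavelet coefficient, leave it, and come back after consulting other meters. The question behind the comparison of sampling with compression is therefore the following. Among \emph{all} ways of spending a given budget, what are the smallest error and the narrowest global band that can be obtained?

We answer this question to first order, for independent and identically distributed units and a budget proportional to the population size. The answer is the value of a problem about a single unit: interrogate it at random, within the budget on average, and return an unbiased estimate of its curve whose error is as small as possible. Proposition~\ref{prop-lower} shows, under a finiteness condition on the costs, that no interaction between units and no biased or nonlinear estimator can beat this value in the local minimax sense. Proposition~\ref{prop-upper} shows that the value is attained without knowing the law of the curves, under moment and H\"older conditions like those of Cardot \& Josserand (2011) and a bound on the cost of reading a grid.

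The classical bound of Godambe \& Joshi (1965) concerns design-unbiased estimators and whole observations. The closest recent result is that of Armstrong (2022), who obtains efficiency bounds when each unit in turn receives one decision, based on covariates and on earlier outcomes; see also Li \& Simchi-Levi (2026). Gupta, Lipton \& Childers (2024) choose a data source for each new observation, and Zhang \& van der Laan (2026) optimize longitudinal designs with a given sequence of stages. Efficient estimation under a given missingness mechanism goes back to Robins, Rotnitzky \& Zhao (1994). In numerical analysis, Heinrich \& Sindambiwe (1999) obtain optimal rates, without exact constants, for means of random functions, and Schaden \& Ullmann (2020) optimize over linear estimators based on fixed groups of measurements. As far as we know, no exact bound was available when the protocol chooses both the unit and the measurement at every step and may return to any unit. The observations on different units are then dependent, no order of the units makes them sequential, and the information collected is random. The main step is to prove that this random information is nevertheless close to one that independent interrogations could have produced.

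\section{Notation, protocols and basic properties}

Unit $k\in\{1,\dots,N\}$ has a state $\omega_k$. The states are independent with law $P$ on a space whose $\sigma$-field is countably generated. The curve of unit $k$ is $Y_k=Y(\omega_k)$, and the target is
\[
\mu_N(t)=\frac1N\sum_{k=1}^N Y_k(t),\qquad t\in[0,1].
\]
Errors are measured in one of two norms, each with its own coordinates $Y^1,Y^2,\dots$. For the norm $\|\cdot\|_2$ of $L^2[0,1]$, they are the coefficients in an orthonormal basis, and we suppose that $\E\|Y\|_2^2<\infty$. For the uniform norm $\|\cdot\|_\infty$, they are the values at the dyadic points, and we suppose them square integrable. The norm of a sequence of coordinates is its $\ell^2$ or $\ell^\infty$ norm, possibly infinite. Probabilities refer jointly to the states and to the randomization.

A \emph{query} is a measurable function of the state with values in a Polish space, and a countable family of queries is given. Examples are a reading $Y(t)$, a basis coefficient, a quantized value, the whole curve, or an auxiliary variable. For a finite set $S$ of queries, $\F_S$ is the $\sigma$-field of their answers, $\E_S$ is conditional expectation given $\F_S$, and $c(S)\in[0,\infty)$ is the cost of putting them to one unit. Information in the sampling frame is a query of cost zero.

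A \emph{protocol} proceeds in steps. At each step it stops, or chooses a unit and a new query for that unit, as a measurable function of all past answers and of an independent random seed. Let $S_k$ be the set of queries finally put to unit $k$. For a fixed $b>0$, we require that
\begin{equation}\label{budget}
\sum_{k=1}^N c(S_k)\le bN .
\end{equation}
An estimator is any measurable function of the seed and the answers. Stratified, balanced, unequal probability and multiphase designs that respect (\ref{budget}) are protocols, and so are compression schemes built from the given queries.

A \emph{plan} is a randomized sequential interrogation of a single unit, which stops almost surely. Write $\sigma$ for a finite list of distinct queries, and also for the underlying set, and $\sigma q$ for the list followed by $q$. A plan is described by the probabilities $x_\sigma(\omega)$ that its list begins with $\sigma$. They satisfy
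\[
x_\emptyset=1,\qquad x_{\sigma q}\ge0\ \text{is $\F_\sigma$-measurable},\qquad
p_\sigma:=x_\sigma-\sum_q x_{\sigma q}\ge0,\qquad \sum_\sigma p_\sigma=1 .
\]
Conversely, any such family defines a plan: after $\sigma$, ask $q$ with probability $x_{\sigma q}/x_\sigma$. The final list is denoted by $\tau$, and the cost of the plan is $c(x)=\E c(\tau)$. The plan is \emph{non-adaptive} if the $x_\sigma$ are constants.

A \emph{strategy} is a plan with $c(x)\le b$, together with square integrable functions $T^1,T^2,\dots$ of its seed and its answers such that
\[
\E(T^j\mid\omega)=Y^j(\omega)\quad P\text{-almost surely, for all } j.
\]
Applying a strategy independently to all units meets the budget on average, and gives the design-unbiased estimator $N^{-1}\sum_k T_k$. This is the usual Horvitz--Thompson estimator when the plan selects the whole curve with probability $\pi$, and $T$ equals $Y/\pi$ or $0$. Its error has covariance $\Gamma/N$, where $\Gamma=\cov(T-Y)$. Let $Z$ be a centred Gaussian sequence with covariance $\Gamma$. For $\alpha\in(0,1)$, define
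\begin{align*}
V^*(P)&=\inf \E\|T-Y\|_2^2,\\
w^*(P)&=\inf\{w:\ \Pa(\|Z\|_\infty\le w)\ge1-\alpha\ \text{for some strategy}\},
\end{align*}
where the first infimum is over all strategies and $\inf\emptyset=\infty$. A strategy with $\E\|T-Y\|_2^2<\infty$ defines a random element $T$ of $L^2[0,1]$, so $V^*$ does not depend on the basis.

\section{Asymptotic Properties}

\subsection{Assumptions}

\noindent\textit{Assumption} 1. The cost satisfies $c(\emptyset)=0$ and $c(S)\le c(S\cup S')\le c(S)+c(S')$. For every $C$, only finitely many sets $S$ have $c(S)\le C$.

\medskip
\noindent\textit{Assumption} 2. The curves are continuous and, for known constants $C_0$ and $\beta\in(1/2,1]$, we have $\E Y(t)^4\le C_0$ and $\E\{Y(t)-Y(s)\}^2\le C_0|t-s|^{2\beta}$ for all $s,t$. We write $\mathcal P$ for the class of such laws.

\medskip
\noindent\textit{Assumption} 3. For each $l\ge0$, the values of $Y$ on the grid $\{i2^{-l}:0\le i\le2^l\}$ can be computed from a set of queries of cost $K_l\le C_12^{\gamma l}$, where $0\le\gamma<2\beta$.

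\medskip
Assumption 1 holds for any finite family of queries with additive costs, with or without a charge for contacting the unit. It also holds for an infinite family with additive costs tending to infinity, as happens when the bits needed to name a request are paid for. For instance, a reading at a dyadic point of level $l$ may cost $1+\epsilon l$, with $\epsilon>0$ arbitrarily small. Assumption 3 then holds for every $\beta>1/2$. It holds as well whenever the whole curve is a query. Assumptions 2 and 3 are used only for attainment.

\subsection{A bound for all protocols}

For a bounded function $u$ of the state with $\E u=0$, let $\Pa_u$ and $\E_u$ refer to a population of size $N$ drawn from $(1+N^{-1/2}u)\,dP$. Such local perturbations are needed in any lower bound, since an estimator could otherwise be tuned to one law $P$. A \emph{loss} is a nondecreasing, left-continuous function $\ell:[0,\infty)\to[0,\infty)$, and we put $\ell(\infty)=\sup\ell$.

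\begin{proposition}\label{prop-lower}
Let Assumption 1 hold. Take either norm, a loss $\ell$, and any sequence of protocols satisfying (\ref{budget}) with estimators $\widehat\mu$. Put
\[
\rho=\sup_u\ \limsup_{N\to\infty}\ \E_u\,\ell\big(N^{1/2}\|\widehat\mu-\mu_N\|\big).
\]
If $\rho<\ell(\infty)$, there is a strategy such that $\E\,\ell(\|Z\|)\le\rho$.
\end{proposition}

No smoothness is required of the curves, and the estimator need not be unbiased or have a limit law. The two criteria of interest follow.

\begin{proposition}\label{prop-two}
Let Assumption 1 hold, and consider any sequence of protocols satisfying (\ref{budget}).

(i) All estimators satisfy $\sup_u\limsup_N N\,\E_u\|\widehat\mu-\mu_N\|_2^2\ge V^*(P)$.

(ii) Suppose that a band $\widehat\mu\pm N^{-1/2}\widehat w$ has asymptotic simultaneous coverage at least $1-\alpha$ under every $\Pa_u$. If $\Pa(\widehat w\le w)\to1$ under $P$, then $w\ge w^*(P)$.
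\end{proposition}

\subsection{Efficient estimators and confidence bands}

The best strategy depends on $P$, and is only unbiased $P$-almost surely. The next result shows that learning it costs nothing to first order.

\begin{proposition}\label{prop-upper}
Let Assumptions 1--3 hold. Then $V^*(P)$ and $w^*(P)$ are finite on $\mathcal P$. For each of the following statements there is a sequence of protocols satisfying (\ref{budget}), with estimators or bands, none of which depends on $P\in\mathcal P$.

(i) For every $P\in\mathcal P$,
\[
\sup_u\ \limsup_{N\to\infty}\ N\,\E_u\|\widehat\mu-\mu_N\|_2^2=V^*(P).
\]

(ii) The band $\widehat\mu\pm N^{-1/2}\widehat w$ satisfies
\[
\liminf_{N\to\infty}\ \inf_{P\in\mathcal P}\ \Pa\big\{|\widehat\mu(t)-\mu_N(t)|\le N^{-1/2}\widehat w,\ t\in[0,1]\big\}\ge1-\alpha,
\]
and $\Pa\{\widehat w\le w^*(P)+\epsilon\}\to1$ for every $P\in\mathcal P$ and $\epsilon>0$.
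\end{proposition}

Thus $V^*(P)/N$ and $N^{-1/2}w^*(P)$ are the optimal error and half-width. Bands of another prescribed shape are obtained by dividing the curves by a positive Lipschitz function.

The protocol has three parts. A pilot sample selects a finite collection of decision trees. Each unit then answers one tree chosen at random, and a small fraction of the units is audited with all the trees, which removes the bias on a coarse grid. Finally, the fine scales are estimated from samples of decreasing size, on a small share of the budget.

\section{Optimal allocation rules}

We now solve the single-unit problem in two cases. In the first, only whole curves can be bought. We use the convention $0/0=0$.

\begin{proposition}\label{prop-neyman}
Suppose that there are two queries, an auxiliary variable $X$ of cost $0$ and the curve $Y$ of cost $1$. Every strategy satisfies
\[
\Gamma\ge\E\big[\{1/\pi(X)-1\}\cov(Y\mid X)\big]
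\]
in the sense of quadratic forms, where $\pi(X)$ is its probability of asking for $Y$. Equality holds for $T=m(X)+\mathbf 1_s\{Y-m(X)\}/\pi(X)$, where $m(X)=\E(Y\mid X)$ and $\mathbf 1_s$ indicates selection. If $R^2(X)=\E\{\|Y-m(X)\|_2^2\mid X\}$ and $b<\Pa\{R(X)>0\}$, then $V^*$ is attained by $\pi(X)=\min\{1,\kappa R(X)\}$, with $\kappa$ such that $\E\pi(X)=b$.
\end{proposition}

This is the Godambe--Joshi bound. When $X$ is a stratum label and no stratum is exhausted, the rule is the functional Neyman allocation of Cardot \& Josserand (2011). In the second case, parts of a curve can be bought separately.

\begin{proposition}\label{prop-gauss}
Let Assumption 1 hold, and suppose that the answers are real valued and jointly Gaussian with the coordinates of $Y$.

(i) For every strategy there is another one with a non-adaptive plan, the same cost, a covariance that is no larger, and estimates $T^j$ that are affine in the answers for each final list.

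(ii) Let $\lambda_j$ be the positive eigenvalues of the covariance operator of $Y$ in $L^2[0,1]$. If $c(S)\ge|S|$ for all $S$, then
\begin{equation}\label{pc}
V^*\ge\inf\Big\{\sum_j\lambda_j(1/\pi_j-1):\ 0<\pi_j\le1,\ \sum_j\pi_j\le b\Big\}
\ge\frac1b\Big(\sum_j\lambda_j^{1/2}\Big)^2-\sum_j\lambda_j .
\end{equation}
The first inequality is an equality if there are finitely many queries, they include the principal component scores, and $c(S)=|S|$.
\end{proposition}

In the equality case, suppose that there are $d>b$ components. The optimum is again a Neyman rule, $\pi_j=\min(1,\kappa\lambda_j^{1/2})$, with principal components in the role of strata. It is neither pure sampling nor pure compression, since each unit sends a random subset of its scores. Sampling whole curves gives the constant $(d/b-1)\sum_j\lambda_j$. For example, with $d=336$, $\lambda_j=j^{-4}$ and $b=1$, this is about $363$, whereas $V^*$ is about $1{\cdot}61$. The comparison assumes that contacting a unit is free.

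\section{An illustration with switching curves}

Outside the Gaussian case, the covariance does not determine what can be achieved. Consider an appliance switched on at a uniformly distributed time $\xi$, so that $Y(t)=\mathbf 1(t\ge\xi)$. Its mean is $t$ and its covariance is $\min(s,t)-st$. We compare it with the Gaussian population having the same mean and covariance, a shifted Brownian bridge.

\begin{proposition}\label{prop-switch}
Let the queries be the readings at dyadic points, with additive cost $1+\epsilon l$ at level $l$, where $\epsilon>0$. For every $b>0$:

(i) for the Gaussian population, $V^*=\infty$;

(ii) for the switching curves, every strategy with a non-adaptive plan has $\E\|T-Y\|_2^2=\infty$;

(iii) for the switching curves, $V^*<\infty$.
\end{proposition}

By Proposition~\ref{prop-two}, every protocol has infinite normalized local risk for the Gaussian population. For the switching curves, a bisection search stopped at a random depth has finite variance. Adaptation within a unit can thus be decisive, although adaptation between units never improves the bound. Both populations have exponent $\beta=1/2$, so Proposition~\ref{prop-upper} is not claimed for them.

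\section{Concluding remarks}

The finiteness condition in Assumption 1 cannot simply be removed. Let $f,e_1,e_2,\dots$ be independent standard normal variables, let $Y$ be constant and equal to $f$, let the queries be the $f+e_j$ at unit cost, and take $b=1$. Putting query $k$ to unit $k$ and averaging gives $N\E_u\|\widehat\mu-\mu_N\|_2^2\to1$ for every $u$. Yet no strategy exists, as is checked at the end of the Appendix. In particular, our results do not cover readings at all instants of a continuum at exactly the same price.

The results concern the joint law of the population and the randomization, and we do not claim coverage conditionally on every fixed population. The protocol of Proposition~\ref{prop-upper} searches a slowly growing list of decision trees. It proves that the bound is exact, but it is not a practical algorithm and comes with no rate of convergence. Computing good strategies for realistic families of queries is the natural next problem. By Proposition~\ref{prop-lower}, that search can be confined to a single unit.

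\appendix
\section*{Appendix : proofs}

We use the inequality of Anderson (1955) in the following form. If $G$ is a centred Gaussian vector and $\ell$ is nondecreasing, then $\E\ell(\|G+z\|)\ge\E\ell(\|G\|)$ for all $z$, so that $\E\ell(\|G\|)$ is nondecreasing in the covariance of $G$. The norm of a real random variable in $L^2$ is written $|\cdot|_P$.

\begin{lemma}\label{lem-cond}
Condition on the seed and on the answers obtained by a protocol up to a given step, or up to its end. The states are then independent, and the conditional mean of $u(\omega_k)$ is $(\E_{S_k}u)(\omega_k)$, where $S_k$ is the set of queries put to unit $k$ so far.
\end{lemma}

\begin{proof}
There are countably many lists of requests. The event that the protocol has made a given list belongs to the $\sigma$-field generated by the seed and the answers to that list. On this event, that $\sigma$-field coincides with the conditioning one. For a fixed list, the claim follows from the independence of the states and the seed.
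\end{proof}

The same argument applies to a plan $x$. For centred $u\in L^2(P)$, the conditional mean of $u$ given the seed and the answers is therefore $A_xu=\E_\tau u$. We have $|A_xu|_P\le|u|_P$ and, by orthogonality of martingale increments,
\begin{equation}\label{info}
|A_xu|_P^2=\sum_\sigma\E\{p_\sigma(\E_\sigma u)^2\}=\sum_{\sigma,q}\E\{x_{\sigma q}(\E_{\sigma q}u-\E_\sigma u)^2\}.
\end{equation}
If $T$ is a square integrable function of the seed and the answers, then
\begin{equation}\label{adjoint}
\E(T\,A_xu)=\E\{\E(T\mid\omega)\,u\}.
\end{equation}
The next lemma is in the spirit of the compactness theorem of Baxter \& Chacon (1977) for randomized stopping times.

\begin{lemma}\label{lem-compact}
Under Assumption 1, any sequence of plans $x^n$ of cost at most $b$ has a subsequence along which $|A_{x^n}u|_P\to|A_xu|_P$ for all bounded centred $u$, where $x$ is a plan of cost at most $b$.
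\end{lemma}

\begin{proof}
Extract a subsequence along which every $x^n_\sigma$ converges weakly in $L^2(P)$, to $x_\sigma$ say. The measurability conditions and the inequalities defining a plan pass to the limit. For any $C$, finitely many lists cost at most $C$, and each $x^n$ reaches a dearer list with probability at most $b/C$. Hence the series $\sum_qx^n_{\sigma q}$ and $\sum_\sigma p^n_\sigma$ converge in $L^1$ uniformly in $n$. It follows that $p^n_\sigma\to p_\sigma$ against bounded functions and that $\sum_\sigma\E p_\sigma=1$. Since $\sum_\sigma p_\sigma\le1$, the limit is a plan, and Fatou's lemma gives $c(x)\le b$. For bounded $u$, the first series in (\ref{info}) converges uniformly in $n$, which gives the result.
\end{proof}

Fix a finite vector $\phi$ of bounded, centred, orthonormal functions of the state, and put $m_S=\E_S\phi$. The set
\[
\mathcal J=\{\E(m_\tau m_\tau^\T):\ c(x)\le b\}
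\]
is convex, because plans can be mixed, and compact by Lemma~\ref{lem-compact}. Its elements satisfy $0\le J\le I$. The information realized by a protocol is
\[
J_N=\frac1N\sum_{k=1}^N m_{S_k}(\omega_k)\,m_{S_k}(\omega_k)^\T .
\]
The proof of the following key lemma combines a Lagrangian relaxation, as used for bandits by Whittle (1988), with optimal stopping over sets of queries (Mandelbaum \& Vanderbei, 1981).

\begin{lemma}\label{lem-real}
Under Assumption 1, for any protocols satisfying (\ref{budget}), the distance from $J_N$ to $\mathcal J$ tends to zero in probability under $P$.
\end{lemma}

\begin{proof}
Fix a symmetric matrix $\Lambda$. Put $G_S=m_S^\T\Lambda m_S$ and $h(\Lambda)=\max_{J\in\mathcal J}\tr(\Lambda J)$. On the convex set of plans of finite cost, $\E G_\tau$ is affine and bounded, and $c(x)$ is affine. The empty plan has cost $0<b$. By Lagrange duality there is $\nu\ge0$ such that
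\begin{equation}\label{dual}
\nu b+\sup_x\E\{G_\tau-\nu c(\tau)\}=h(\Lambda).
\end{equation}

Fix $C>0$. The family $\mathcal S=\{S:c(S)\le C\}$ is finite and closed under taking subsets. Define bounded $\F_S$-measurable functions by backward induction on $\mathcal S$:
\[
H_S=\max\Big\{G_S-\nu c(S),\ \max_{q\notin S,\ S\cup\{q\}\in\mathcal S}\E_SH_{S\cup\{q\}}\Big\}.
\]
The constant $H_\emptyset$ is the value of $\E\{G_\tau-\nu c(\tau)\}$ for the plan that always follows a maximizing choice. By (\ref{dual}), $\nu b+H_\emptyset\le h(\Lambda)$.

Now run the protocol. Among the successive sets of queries put to unit $k$ so far, let $S_k'$ be the last that belongs to $\mathcal S$. By Lemma~\ref{lem-cond}, the process $\sum_kH_{S'_k}(\omega_k)$ is a supermartingale, and it starts at $NH_\emptyset$. Its increments are bounded. They vanish except at steps that enlarge some $S_k'$; such steps are predictable and number at most $N\max_{S\in\mathcal S}|S|$. The martingale part therefore has variance $O(N)$. At the end of the protocol,
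\[
\sum_k\{G_{S'_k}(\omega_k)-\nu c(S'_k)\}\le\sum_kH_{S'_k}(\omega_k)\le NH_\emptyset+O_P(N^{1/2}).
\]
By (\ref{budget}), $\sum_kc(S_k')\le bN$, and $S'_k\ne S_k$ for at most $bN/C$ units. If $\bar G$ bounds all the $|G_S|$, we obtain
\[
\tr(\Lambda J_N)\le h(\Lambda)+2\bar Gb/C+o_P(1).
\]
Since $C$ is arbitrary, the positive part of $\tr(\Lambda J_N)-h(\Lambda)$ tends to zero in probability. The Frobenius distance from $J_N$ to $\mathcal J$ is the supremum of this difference over the unit ball of matrices $\Lambda$. The difference is Lipschitz in $\Lambda$ with a nonrandom constant, so a finite net concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-lower}]
\emph{Step 1: a finite-dimensional bound.} Keep $\phi$ as above. Let $f$ be the vector of the first $d$ centred coordinates of $Y$, and put $\psi=\E(f\phi^\T)$ and $r^2=\E\|f-\psi\phi\|_2^2$. Let $\ell'\le\ell$ be a bounded loss with Lipschitz constant $L'$, and let $\eta>0$. We claim that there is $J\in\mathcal J$ such that
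\begin{equation}\label{step1}
\E\,\ell'\big(\|N(0,\Sigma)\|\big)\le\rho+L'r,\qquad
\Sigma=(1+\eta)\,\psi(I-J)(J+\eta I)^{-1}\psi^\T .
\end{equation}

Let $e_N$ consist of the first $d$ coordinates of $N^{1/2}(\widehat\mu-\E Y)$, the expectation being under $P$. Put $U_N=N^{-1/2}\sum_k\phi(\omega_k)$. For $u=\theta^\T\phi$, the vector $f-\psi\phi$ is centred under $\Pa_u$, and its second moment tends to $r^2$. Thus, for every $\theta$,
\begin{equation}\label{reduce}
\limsup_N\E_u\,\ell'(\|e_N-\psi U_N\|)\le\rho+L'r .
\end{equation}

Work under $P$ and condition on the seed and the answers. By Lemma~\ref{lem-cond}, $U_N$ is a sum of independent terms of size $O(N^{-1/2})$. Its conditional mean $\Delta_N$ is bounded in $L^2$. Its conditional covariance is the conditional mean of $N^{-1}\sum_k\phi\phi^\T(\omega_k)$ minus $J_N$, that is, $I-J_N+o_P(1)$. The conditional characteristic function of $U_N-\Delta_N$ at $z$ is therefore $\exp\{-z^\T(I-J_N)z/2\}+o_P(1)$.

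Regard $e_N$ as a point of the one-point compactification of $\mathbb R^d$. Along a subsequence, $(e_N,\Delta_N,J_N,U_N)$ converges in law to some $(e,\Delta,J,U)$. Here $U$ is standard normal, $J\in\mathcal J$ almost surely by Lemma~\ref{lem-real}, and the law of $U$ given $(e,\Delta,J)$ is $N(\Delta,I-J)$.

The likelihood ratio of $\Pa_u$ for the whole population is $\exp\{\theta^\T U_N-\theta^\T\theta/2+o_P(1)\}$, and it is bounded in $L^2$. So (\ref{reduce}) gives
\[
\E\big\{\ell'(\|e-\psi U\|)\exp(\theta^\T U-\theta^\T\theta/2)\big\}\le\rho+L'r\qquad\text{for all }\theta .
\]
Integrate with respect to $\theta\sim N(0,\eta^{-1}I)$. The left side becomes the mean of $\ell'(\|e-\psi U\|)$ under a probability whose density is proportional to $\exp[U^\T U/\{2(1+\eta)\}]$. Under that probability, the law of $U$ given $(e,\Delta,J)$ is still Gaussian, with covariance $(1+\eta)(I-J)(J+\eta I)^{-1}$. Anderson's inequality, applied conditionally, shows that (\ref{step1}) holds on average over $J$, and hence for some $J\in\mathcal J$.

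\emph{Step 2: passing to the limit.} Take an orthonormal basis of the centred part of $L^2(P)$ made of bounded functions, and bounded Lipschitz losses $\ell_i\uparrow\ell$. Apply Step 1 with the first $n$ basis functions, or all of them if there are fewer, and with $\eta=1/n$, $d=i_n$ and $\ell'=\ell_{i_n}$. Let $i_n\to\infty$ so slowly that $L'r\to0$. We obtain matrices $\Sigma_n$, and plans $x^n$ producing the corresponding $J$. For fixed $d$ and $i$, the leading $d\times d$ block $\Sigma_n^d$ satisfies
\[
\limsup_n\E\,\ell_i\big(\|N(0,\Sigma_n^d)\|\big)\le\rho .
\]
If $\Sigma^d_n$ were unbounded in $n$, this would give $\ell_i(\infty)\le\rho$ for all $i$, contrary to $\rho<\ell(\infty)$. Along a subsequence, therefore, $\Sigma_n^d\to\Sigma^d$ for every $d$, and $x^n$ converges to a plan $x$ as in Lemma~\ref{lem-compact}. By monotone convergence, $\E\ell(\|N(0,\Sigma^d)\|)\le\rho$.

\emph{Step 3: the unbiased estimates.} We have $(1+\eta)(I-J)(J+\eta I)^{-1}\ge(J+\eta I)^{-1}-I$ and $\psi\psi^\T\le\cov(f)$. Let $z\in\mathbb R^d$, and let $u$ be a finite combination of basis functions. The variational formula for an inverse matrix gives, for large $n$,
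\[
z^\T\{\Sigma^d_n+\cov(f)\}z\ \ge\ 2\E(z^\T f\,u)-|A_{x^n}u|_P^2-n^{-1}|u|_P^2 .
\]
Letting $n\to\infty$ and optimizing over multiples of $u$, we get
\[
\{\E(z^\T f\,u)\}^2\le z^\T\{\Sigma^d+\cov(f)\}z\ |A_xu|_P^2 .
\]
We conclude by the duality argument of van der Vaart (1991). By the Riesz theorem, the closed span of the variables $A_xu$ contains a unique $T_z$ with $\E(T_zA_xu)=\E(z^\T f\,u)$ for all such $u$. It is centred and linear in $z$, it is unchanged when $z$ is padded with zeros, and $|T_z|^2_P\le z^\T\{\Sigma^d+\cov(f)\}z$. By (\ref{adjoint}), $\E(T_z\mid\omega)=z^\T f$, so that $|T_z-z^\T f|_P^2\le z^\T\Sigma^dz$.

Taking coordinate vectors for $z$ and adding the means $\E Y^j$ yields a strategy. The leading $d\times d$ block of its covariance $\Gamma$ is at most $\Sigma^d$, for every $d$. Anderson's inequality, followed by monotone convergence in $d$, gives $\E\ell(\|Z\|)\le\rho$.
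\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-two}]
For (i), take $\ell(y)=y^2$ and note that $\E\|Z\|_2^2=\E\|T-Y\|_2^2$. For (ii), the likelihood ratios are bounded in $L^2$, so $\Pa_u(\widehat w\le w)\to1$ for every $u$. The loss $\ell(y)=\mathbf 1(y>w)$ then has $\rho\le\alpha<1$. Hence some strategy has $\Pa(\|Z\|_\infty>w)\le\alpha$.
\end{proof}

We turn to attainment, under Assumptions 1--3. Let $\mathcal P'$ be the class $\mathcal P$ with $2C_0$ in place of $C_0$. It contains every local perturbation of a law in $\mathcal P$ once $N$ is large. Let $\Pi_l$ be linear interpolation on the grid of level $l$, and put $\Pi_{-1}=0$ and $D_l=\Pi_l-\Pi_{l-1}$. The norm $\|D_lY\|_\infty$ is the largest absolute value among at most $2^{l+1}$ Faber--Schauder coefficients, each with second moment at most $C2^{-2\beta l}$. In particular, $\E\|Y\|_\infty^2$ is bounded on $\mathcal P'$, and a centred Gaussian process $G_Y$ with the covariance of $Y$ is almost surely bounded on the dyadic points.

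The next lemma combines the multilevel sampling of Heinrich \& Sindambiwe (1999) with the median of means of Nemirovsky \& Yudin (1983).

\begin{lemma}\label{lem-prelim}
There is $\zeta>0$ with the following property. For every $a>0$ there is an estimator $\widetilde\mu_a$, costing at most $aN$ and using only units $k\le N/2$, such that uniformly over $\mathcal P'$, $N$ and $l$,
\[
\big\{N\,\E\|D_l(\widetilde\mu_a-\mu_N)\|_\infty^2\big\}^{1/2}\le C_a2^{-\zeta l}.
\]
The variables $N\|\widetilde\mu_a-\mu_N\|^2_\infty$ are uniformly integrable over $\mathcal P'$ and $N$.
\end{lemma}

\begin{proof}
Fix $\gamma'\in(\gamma,2\beta)$, and put $n_l=\lfloor a'N2^{-\gamma'l}\rfloor$ and $\mu=\E Y$. If $n_l\ge1$, read the grid of level $l$ on $2l+3$ disjoint groups of $n_l$ units, and estimate each coefficient of $D_l\mu$ by the median of the group means. If $n_l=0$, estimate these coefficients by zero. For small $a'$, the requirements on the cost and on the units hold.

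Let $n_l\ge1$, and measure errors in multiples of $(C2^{-2\beta l}/n_l)^{1/2}$. A median errs by more than $y$ only if $l+2$ group means do. By Chebyshev's inequality, this has probability at most $(4/y^2)^{l+2}$. The largest error at level $l$ thus exceeds $y$ with probability at most $(8/y^2)^{l+2}\le64y^{-4}$, for $y^2\ge8$. Therefore
\[
\{N\,\E\|D_l(\widetilde\mu_a-\mu)\|_\infty^2\}^{1/2}\le C_a2^{-(\beta-\gamma'/2)l}.
\]
The same bound holds if $n_l=0$, since then $a'N<2^{\gamma'l}$. Bounding a maximum of squares by their sum gives $N\E\|D_l(\mu_N-\mu)\|_\infty^2\le C2^{(1-2\beta)l}$. We may take $\zeta=\min(\beta-\gamma'/2,\beta-1/2)$.

Each fixed level of the normalized error is bounded in $L^3$, by the tail bound above and the fourth moment condition. The series of levels converges uniformly in $L^2$. Uniform integrability follows.
\end{proof}

For each list $\sigma$, fix a countable algebra generating $\F_\sigma$. An \emph{elementary rule} of level $m$ is a deterministic plan with finitely many possible lists, together with an output in the range of $\Pi_m$. Its decision and its output after $\sigma$ are simple functions over that algebra, and the outputs have rational ordinates.

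Let $Q_m=\Pi_m$ for the uniform norm. For the $L^2$ norm, let $Q_m$ be the orthogonal projection onto the range of $\Pi_m$. A \emph{candidate} consists of integers $m\le L$, rationals $a>0$ and $p\in(0,1]$, and elementary rules of level $m$ with outputs $T_1,\dots,T_n$. Put $g=Q_m\Pi_LY$ and $\bar T=n^{-1}\sum_jT_j$.

The candidate treats the units independently, as follows. It runs rule $j$, with $j$ uniform on $\{1,\dots,n\}$. Independently, with probability $p$, it audits the unit by running all $n$ rules and reading the grid of level $L$. It returns
\[
T'=T_j+p^{-1}\mathbf 1_{\rm audit}\,(g-\bar T).
\]
Thus $\E(T'\mid\omega)=g$ for \emph{every} state. The estimator is $\widehat\mu=N^{-1}\sum_kT'_k+(I-Q_m\Pi_L)\widetilde\mu_a$, and
\begin{equation}\label{error}
N^{1/2}(\widehat\mu-\mu_N)=N^{-1/2}\sum_k(T'_k-g_k)+N^{1/2}(I-Q_m\Pi_L)(\widetilde\mu_a-\mu_N).
\end{equation}
The operator $I-Q_m\Pi_L$ annihilates the levels $l\le m$, and has norm at most $2$ from the uniform norm to either norm. By Lemma~\ref{lem-prelim}, the last term in (\ref{error}) has root mean square norm at most $t=C_a'2^{-\zeta m}$, a known number.

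The candidates form a countable family, indexed by $i$, which does not depend on $P$. Write $t_i$ for the bound just obtained, $\Gamma_i(P)=\cov(T'-g)$, and $c_i(P)$ for $a$ plus the expected cost of computing $T'$.

\begin{lemma}\label{lem-approx}
Fix $P\in\mathcal P$, an integer $m$, a rational $a>0$ and a strategy $(x,T)$, with $\E\|T-Y\|_2^2<\infty$ in the $L^2$ case. There is a sequence of candidates with these values of $m$ and $a$ along which $\limsup c_i(P)\le a+c(x)$ and $\Gamma_i(P)\to\cov\{Q_m(T-Y)\}$.
\end{lemma}

\begin{proof}
We use the random selection argument of Maurey (see Pisier, 1981). Put $f=Q_mY$. Draw $n$ independent seeds for the strategy. They give deterministic plans with final lists $\tau_j$, and values $T_j$ of $Q_mT$. Given the state, the $T_j$ are independent with mean $f$. Averaging over seeds and state, we get $\E\|\bar T-f\|^2=O(1/n)$. By subadditivity and dominated convergence,
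\[
\E\,c(\tau_1\cup\dots\cup\tau_n)\le\sum_\sigma c(\sigma)\min\{1,n\Pa(\tau=\sigma)\}=o(n).
\]
Choose $L\ge m$ with $2^{2\beta L}$ of order $n$. Then $K_L=o(n)$ by Assumption 3. Also $\E\|g-f\|^2=O(1/n)$: for the uniform norm $g=f$, and for the $L^2$ norm $\E\|\Pi_LY-Y\|_2^2\le C_02^{-2\beta L}$.

By Markov's inequality and the law of large numbers, the seeds can be fixed for each $n$ so that, with expectations now over the state only,
\begin{gather*}
\E\|\bar T-g\|^2=O(1/n),\qquad k_n:=K_L+\E\,c(\tau_1\cup\dots\cup\tau_n)=o(n),\\
\frac1n\sum_j\E\,c(\tau_j)\to c(x),\qquad\frac1n\sum_j\E(T_j-f)^{\otimes2}\to\cov\{Q_m(T-Y)\}.
\end{gather*}
Choose rationals $p=p_n$ with $np_n\to\infty$ and $p_nk_n\to0$. The expected cost of the audit then tends to zero. In the decomposition
\[
T'-g=(T_j-\bar T)+(p^{-1}\mathbf 1_{\rm audit}-1)(g-\bar T),
\]
the second term has mean square $O\{1/(np_n)\}$, and the covariance of the first has the required limit.

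It remains to make the rules elementary, for fixed $n$, $L$ and $p$. First stop each plan, with output zero, before its cost would exceed a large constant, and truncate the outputs. This raises no cost, and changes the outputs arbitrarily little in $L^2$. By Assumption 1, only finitely many lists remain. Approximate the finitely many decisions and outputs, in probability, by simple functions over the generating algebras. Costs and outputs are now bounded, so expected costs and covariances change arbitrarily little.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-upper}]
Finiteness of $V^*$ and $w^*$ follows by applying Proposition~\ref{prop-two} to $\widetilde\mu_b$, with Markov's inequality for the band.

\emph{Step 1: the candidates approach the bounds.} For the $L^2$ norm, put $v_i(P)=[\{\tr\Gamma_i(P)\}^{1/2}+t_i]^2$. For the uniform norm, put $\epsilon_i=t_i^{1/2}$ and let $z_i$ be the quantile function of $\|N\{0,\Gamma_i(P)\}\|_\infty$, taken to be infinite at levels $\ge1$. Put $w_i(P)=z_i(1-\alpha+4\epsilon_i)+4\epsilon_i$. We claim that
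\begin{equation}\label{inf}
\inf_{i:\,c_i(P)<b}v_i(P)\le V^*(P),\qquad\inf_{i:\,c_i(P)<b}w_i(P)\le w^*(P).
\end{equation}

Take a strategy. With probability $\delta$ ask nothing and return $\E Y$, and otherwise run it and return $\E Y+(T-\E Y)/(1-\delta)$. The new strategy costs at most $(1-\delta)b$. Its Gaussian sequence has the law of
\[
Z_\delta=(1-\delta)^{-1/2}(Z+\delta^{1/2}G_Y),
\]
with $G_Y$ independent of $Z$. For the first inequality in (\ref{inf}), choose successively a nearly optimal strategy, a small $\delta$, a rational $a<\delta b$, and $m$ so large that $t$ is small. Then apply Lemma~\ref{lem-approx}.

For the second inequality, let $w>w^*(P)$. Some strategy has $F(w')\ge1-\alpha$ for some $w'<w$, where $F(y)=\Pa(\|Z\|_\infty\le y)$. The function $F$ is log-concave, and tends to one by the Gaussian zero--one law (Borell, 1974). It is therefore strictly increasing wherever $0<F<1$, so that $\Pa(\|Z\|_\infty<w)>1-\alpha$. For small $\delta$ and $\epsilon$, it follows that
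\[
\Pa(\|Z_\delta\|_\infty<w-4\epsilon)>1-\alpha+4\epsilon .
\]
Choose a rational $a<\delta b$, and then $m$ with $t\le\epsilon^2$. Restriction to the grid of level $m$ preserves the last inequality, and so does a small change in the covariance on that grid. Lemma~\ref{lem-approx} now gives a candidate with $c_i(P)<b$ and $w_i(P)\le w$.

\emph{Step 2: selection among $M$ candidates.} Number the candidates so that the first has a rule that asks nothing, and $a+pK_L\le b/2$. Fix $M\ge6/b$. The first $M$ candidates use finitely many queries to compute $T'$. Put all these queries to the last $n_0$ units, where $n_0$ does not depend on $N$.

The quantities $c_i(P)$ and $\Gamma_i(P)$ are means of known functions of the answers, obtained by averaging over the seed. By the fourth moment condition, these functions have variances bounded on $\mathcal P'$. Let $\widehat c_i$ and $\widehat\Gamma_i$ be the pilot averages, and define $\widehat v_i$ and $\widehat z_i$ from $\widehat\Gamma_i$. Call the pilot \emph{good} if, for all $i\le M$, we have $|\widehat c_i-c_i|\le1/M$ and in addition:

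in case (i), $|\widehat v_i-v_i|\le1/M$;

in case (ii), $N(0,\widehat\Gamma_i)$ and $N(0,\Gamma_i)$ are at Prokhorov distance less than $\epsilon_i$.

\noindent By increasing $n_0$, we make the probability of a bad pilot arbitrarily small, uniformly on $\mathcal P'$.

The candidates $i\le M$ with $\widehat c_i\le b-2/M$ always include the first. Among them, select one that minimizes $\widehat v_i$ in case (i), or $\widehat w_i=\widehat z_i(1-\alpha+3\epsilon_i)+3\epsilon_i$ in case (ii). Compute its $\widetilde\mu_a$, which is affordable for large $N$. Then compute the $T'_k$, and report $\widehat\mu$ and $\widehat w=\widehat w_i$. If a request would break (\ref{budget}), stop and report $\widetilde\mu_a$ and $\widehat w=\infty$.

After a good pilot, the selected candidate has $c_i\le b-1/M$. Its cost per unit is bounded, so the probability of an early stop tends to zero uniformly. Moreover, every candidate with $c_i\le b-3/M$ took part in the selection.

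The pilot units contribute $O(N^{-1/2})$ in $L^2$ to (\ref{error}), for each $i\le M$, and what remains of (\ref{error}) is independent of the pilot. In case (i), candidate $i$ therefore has normalized risk at most $v_i+o(1)$, up to that negligible contribution, given the pilot. A bad pilot contributes asymptotically at most its probability times a constant depending on $M$, which is below $1/M$ for large $n_0$. An early stop after a good pilot contributes $o(1)$, by the uniform integrability in Lemma~\ref{lem-prelim}. Thus, uniformly on $\mathcal P'$,
\begin{equation}\label{oracle}
N\,\E\|\widehat\mu-\mu_N\|_2^2\le\min\{v_i(P):i\le M,\ c_i(P)\le b-3/M\}+3/M+o(1).
\end{equation}

In case (ii), the first term of (\ref{error}) is a normalized sum of independent centred vectors, of fixed dimension and with bounded fourth moments. Its Prokhorov distance to $N(0,\Gamma_i)$ tends to zero uniformly. The second term exceeds $\epsilon_i$ in norm with probability at most $t_i/\epsilon_i=\epsilon_i$. The three margins $\epsilon_i$ in $\widehat w_i$ cover these two errors and the error in $\widehat\Gamma_i$. So, for large $n_0$ and uniformly on $\mathcal P'$, the coverage is at least $1-\alpha-1/M-o(1)$. With probability at least $1-1/M-o(1)$, we also have
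\[
\widehat w\le\min\{w_i(P):i\le M,\ c_i(P)\le b-3/M\}.
\]

\emph{Step 3: conclusion.} All the remainders in Step 2 are uniform on $\mathcal P'$. We can therefore let $M=M_N\to\infty$ so slowly that they are at most $1/M_N$, with a sequence $M_N$ that does not depend on $P$. Statement (ii) follows from (\ref{inf}). Under a local perturbation of $P$, each $c_i$ and $v_i$ converges to its value at $P$. So (\ref{oracle}) and (\ref{inf}) give the upper bound in (i), and Proposition~\ref{prop-two} gives equality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-neyman}]
Given the state, the probability of asking for $Y$ is a function $\pi(X)$. The conditional mean of $T$ when $Y$ is not asked for is a function $T_0(X)$. Where $\pi=0$, unbiasedness forces $Y=T_0(X)$. Elsewhere it forces
\[
\E(T-Y\mid\omega,\mathbf 1_s)=(\mathbf 1_s/\pi-1)(Y-T_0).
\]
By Jensen's inequality, $\Gamma\ge\E\{(1/\pi-1)(Y-T_0)^{\otimes2}\}$, and the right side is smallest for $T_0=m(X)$. Finally, the stated $\pi$ minimizes $R^2/\pi+\pi/\kappa^2$ pointwise on $[0,1]$ and exhausts the budget. It therefore minimizes $\E\{(1/\pi-1)R^2\}$ subject to $\E\pi\le b$.
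\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-gauss}]
Let $\mathcal G$ be the closed linear span of the centred coordinates and answers. Given a plan $x$, the constants $\bar x_\sigma=\E x_\sigma$ define a non-adaptive plan with the same law of $\tau$, and so with the same cost. For $u\in\mathcal G$, the increment $\E_{\sigma q}u-\E_\sigma u$ is independent of $\F_\sigma$. By (\ref{info}),
\begin{equation}\label{gauss}
|A_xu|_P^2=|A_{\bar x}u|_P^2=\sum_\sigma\Pa(\tau=\sigma)\,|\E_\sigma u|_P^2,\qquad u\in\mathcal G .
\end{equation}

(i) Let $f$ be a finite combination of centred coordinates, and $T_f$ the same combination of the centred $T^j$. By (\ref{adjoint}) and (\ref{gauss}), $|\E(fu)|\le|T_f|_P|A_{\bar x}u|_P$ on $\mathcal G$. The Riesz theorem gives $\bar T_f$ in the closure of $A_{\bar x}\mathcal G$, linear in $f$, such that $|\bar T_f|_P\le|T_f|_P$ and $\E(\bar T_fA_{\bar x}u)=\E(fu)$ on $\mathcal G$. For each final list, $\bar T_f$ is linear in the centred answers. Hence $\E(\bar T_f\mid\omega)$ lies in $\mathcal G$, and it equals $f$ by (\ref{adjoint}).

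(ii) Take a strategy with $\E\|T-Y\|_2^2<\infty$. Let $u_j$ be the standardized principal component scores, and put $\pi_j=|A_xu_j|_P^2\le1$. On $\mathcal G$, the projection $\E_\sigma$ has rank at most $|\sigma|$, so (\ref{gauss}) gives $\sum_j\pi_j\le\E|\tau|\le b$. By (\ref{adjoint}) and the Cauchy--Schwarz inequality, $\pi_j>0$ and the $j$th principal coefficient of $T$ has variance at least $\lambda_j/\pi_j$. This proves the first inequality in (\ref{pc}), and the second is again Cauchy--Schwarz. For equality, ask for score $j$ with probability $\pi_j$ and weight its centred value by $1/\pi_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-switch}]
The eigenvalues are proportional to $j^{-2}$, so $\sum_j\lambda_j^{1/2}=\infty$, and (i) follows from (\ref{pc}).

For the switching curves, a list $\sigma$ of readings divides the range of $\xi$ into at most $|\sigma|+1$ intervals. Thus $\E_\sigma$ has rank at most $|\sigma|$ on centred functions. For a non-adaptive plan, (\ref{info}) gives $\sum_j|A_xu_j|_P^2\le b$, and the proof of (\ref{pc}) yields (ii).

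For (iii) we randomize a telescoping sum, as in Rhee \& Glynn (2015). After $l$ bisection steps, $\xi$ is located in a dyadic interval of length $2^{-l}$. Let $B_l$ be the curve that switches on at its right endpoint. Then $\|B_l-B_{l-1}\|_2^2\le2^{-l}$ and $B_l\to Y$ in $L^2[0,1]$. Bisect to an independent depth $D$ with $\Pa(D\ge l)=p2^{-l/2}$ for $l\ge1$, and return
\[
T=B_0+\sum_{l\ge1}\mathbf 1(D\ge l)\,\frac{B_l-B_{l-1}}{p2^{-l/2}} .
\]
The $l$th term has root mean square norm at most $p^{-1/2}2^{-l/4}$. So $T$ is unbiased with finite variance. The cost is $p\sum_l(1+\epsilon l)2^{-l/2}$, which is at most $b$ for small $p$.
\end{proof}

\begin{proof}[Verification of the example in Section 6]
Under $\Pa_u$, the error $N^{-1}\sum_ke_k(\omega_k)$ has variance $\{1+o(1)\}/N$. Its mean is $N^{-3/2}\sum_{k\le N}\E(ue_k)$, which is $O(1/N)$ by Bessel's inequality. This gives the stated risk.

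Suppose that a strategy $(x,T)$ exists, and put $u_n=f-\sum_{j\le n}e_j$. The covariance of $u_n$ with $f+e_j$ is $\mathbf 1(j>n)$, and the covariance matrix of any set of answers is at least the identity. Identity (\ref{gauss}), whose proof did not use Assumption 1, gives
\[
|A_xu_n|_P^2\le\E\,\#\{j\in\tau:j>n\}\to0 .
\]
But (\ref{adjoint}) gives $\E(TA_xu_n)=\E(fu_n)=1$ for all $n$, a contradiction.
\end{proof}

\end{document}
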